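# Bounded-Error Lifetime Privacy for Periodic Markov Users over Infinite Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monitoring services publish counts indefinitely, and the people they count keep doing similar things. The $w$-event privacy of Kellaris et al. hides any $w$ consecutive events with bounded error, but a repeated behavior can be recovered by averaging. User-level differential privacy prevents this, at the price of unbounded error. We show that bounded error suffices to hide a user's *entire* participation, provided that the user follows a *$w$-routine*. This is an arbitrary hidden Markov process that has period $w$, mixes within one period, and is independent of the other users. The adversary sees the whole infinite output. It knows everyone else's data and the law of the routine, but not the user's random choices. The mechanism does not know the routine.

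For $d$ counts per timestamp, $\epsilon\le1$ and $0<\delta\le1/4$, we obtain this $(\epsilon,\delta)$ guarantee with expected error $O\big(w/\epsilon+w\sqrt{d\ln(1/\delta)/\epsilon}\big)$ per count at every timestamp. The mechanism also satisfies pure $w$-event privacy on all inputs. For fixed $\epsilon,\delta$ and $w\ge\log_2(2wd)$, the error is optimal up to a factor $O(\log^2(2wd))$ among mechanisms that read only the counts and are accurate on every count stream. For such mechanisms, $\delta=0$ is impossible. The results are information-theoretic: we do not give an efficient sampler.

## 1. INTRODUCTION

A traffic service reports how many cars are on each road, a hospital reports its visits per ward, and a social network reports how many people discuss each topic. None of these services has a final timestamp. Moreover, much of what they could disclose about a person is recurrent: a commute on most weekdays, a weekly treatment, or a lasting interest.

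Differential privacy [9] offers three standard levels of protection in this setting. *Event-level* privacy hides one event, and *user-level* privacy hides all the events of one person [10]. The latter forces the error to grow polynomially with the number of releases [4]. Kellaris, Papadopoulos, Xiao and Papadias [16] therefore introduced *$w$-event* privacy. It hides the events in any $w$ consecutive timestamps and can be maintained forever with error $w/\epsilon$.

As those authors point out, their definition does not cover several event sequences of the same person. On an infinite stream, this limitation is severe. Consider a commuter who takes a certain road each morning with probability $0.7$, and an adversary who knows the remaining traffic. If the noise is fresh every day, averaging reveals the habit. The adversary then has a good guess about each individual morning too. A permanent random offset hides the average, but the commuter still changes the variance of the counts. If the variance is hidden as well, there remain the third moments, the correlations between days, and infinitely many other statistics. The adversary eventually measures every one of them exactly.

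**A novel problem.** We ask whether noise of bounded size can hide all these statistics at once. We call the goal *lifetime privacy*: the entire infinite output should have nearly the same distribution with and without the user. We require it for every user who follows a *$w$-routine*, that is, a hidden Markov process with period $w$ that mixes within one period. Routines include fixed schedules, days drawn independently from any distribution over trajectories, and stationary Markov mobility models that mix in $w$ steps. The other users' data are arbitrary and known to the adversary. The protected user's random choices are independent of those data and are not known to the adversary.

**Contributions.** Assume $0<\epsilon\le1$ and $0<\delta\le1/4$. Mechanisms read the stream of counts, and error is the worst case over all count streams.

1. We construct *Cumulant Perturbation* (CP), a real-time mechanism that satisfies both lifetime $(\epsilon,\delta)$-privacy for $w$-routines and pure $w$-event $\epsilon$-privacy. At every timestamp, its expected error on each of the $d$ counts is $O\big(w/\epsilon+w\sqrt{d\ln(1/\delta)/\epsilon}\big)$ (Theorems 4 and 5). For $d=1$ and fixed $\delta$, this has the same order as the Laplace noise that hides a single window.

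2. We prove that lifetime privacy requires error $\Omega\big(w\sqrt d/\log^2(2wd)\big)$ when $w\ge\log_2(2wd)$, even offline (Theorem 7). For $w=d=1$ and $\delta\le\epsilon^2/100$, the dependence of CP on $\epsilon$ and $\delta$ is optimal up to constants (Theorem 8). Bounded error is impossible with $\delta=0$ (Theorem 8), and also without secret state (Theorem 2).

3. We extend the guarantee to users who join, leave and change routines at unknown period boundaries. For $k$ independent episodes, the error at time $t$ is $O\big(kw\sqrt{d\ln(1/\delta)}\,\epsilon^{-1}\log^{3/2}(2t)\big)$ (Theorem 6).

To our knowledge, bounded error under this guarantee was not known even for $w=d=1$. The idea is to keep the *distribution* of the noise secret. We build a family of noise processes in which adding a user only translates the parameter. The whole infinite output then reduces to a single private release of that parameter.

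## 2. BACKGROUND

Section 2.1 recalls the privacy tools that we use, and Section 2.2 discusses the closest earlier work. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\iota$ is the imaginary unit.

### 2.1 Differential Privacy

For random variables $U,V$, write $U\approx_{\epsilon,\delta}V$ if $\Pr[U\in O]\le e^\epsilon\Pr[V\in O]+\delta$ for every measurable $O$, and likewise with $U$ and $V$ exchanged. This relation is preserved by randomized post-processing and by mixtures. Its parameters add over independent components.

THEOREM 1. [9, 11] *Let $\theta$ be a random vector with independent coordinates and let $\kappa$ be a fixed vector.*

*(i) If $\theta_i\sim Lap(s/\epsilon)$ and $\|\kappa\|_1\le s$, then $\theta+\kappa\approx_{\epsilon,0}\theta$.*

*(ii) Let $0<\epsilon<1$ and $0<\beta\le1/2$. If $\theta_i\sim N(0,\lambda^2v_i)$, $\sum_i\kappa_i^2/v_i\le1$ and $\lambda\ge2\sqrt{\ln(1/\beta)}/\epsilon$, then $\theta+\kappa\approx_{\epsilon,\beta}\theta$.*

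The theorem extends to countably many coordinates, since every event can be approximated under both laws by events on finitely many coordinates.

A *count stream* is a sequence $x=(x_1,x_2,\ldots)$ with $x_t\in\mathbb N^d$, where $\mathbb N$ includes $0$. A mechanism $\mathcal M$ maps it to a random sequence in $\mathbb R^d$. For counts, the notion of [16] reads as follows.

DEFINITION 1. [16] *$\mathcal M$ is **$w$-event $\epsilon$-private** if $\mathcal M(x)\approx_{\epsilon,0}\mathcal M(x')$ whenever $\|x_t-x'_t\|_1\le1$ for all $t$ and the streams agree outside some $w$ consecutive timestamps.*

By Theorem 1(i), adding independent $Lap(w/\epsilon)$ noise to every count satisfies this definition. This is the Uniform mechanism of [16].

### 2.2 Privacy on Streams and for Random Data

Continual release was introduced in [10, 6]. User-level guarantees on unbounded streams have errors that depend on how often a user contributes [8], whereas our users contribute infinitely often. RAPPOR [12] stores a randomized answer permanently to protect a value that is reported repeatedly. Cao et al. [5] quantify how temporal correlations increase leakage, and Song et al. [22] protect individual states of a Markov chain.

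Our definition is an instance of Pufferfish privacy [17] and of the distribution privacy of Kawamoto and Murakami [15]. We claim no novelty for comparing outputs under two input distributions. Mechanisms for such guarantees are given in [15, 7], and [18] considers the presence of a user who contributes a random value to a sum. These works address a single release. Composing their guarantees gives a loss that grows with the number of releases.

The closest work on unlimited observation is that of Takbiri et al. [23]. Each user perturbs its samples with a secret, permanent error probability, and the traces are anonymized. For i.i.d. users, the leakage vanishes as the population grows, however long the traces are. For Markov users they prove converse results, and they observe that Gaussian noise with a secret parameter can be deconvolved. Uncertainty about the noise law is also known to limit signal detection [24]. We take the idea of a secret noise law from this line of work. Our guarantee needs no crowd of random users, allows temporal dependence, and covers an infinite-dimensional class of behaviors.

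## 3. PROBLEM DEFINITION

We define routines and the privacy goal, and then show that mechanisms without secret state cannot reach it.

**Setting and privacy goal.** As in [16], a user causes at most one of $d$ events per timestamp. Thus, its *event stream* $X$ has $X_t\in\{0,e_1,\ldots,e_d\}$, where the $e_j$ are the unit vectors. The curator receives $a+X$, where the count stream $a$ describes everyone else.

*Period* $b$ consists of timestamps $(b-1)w+1,\ldots,bw$, and $x[b]\in\mathbb R^{wd}$ is the part of $x$ in that period. A *cell* is a pair of a timestamp and a column. A mechanism has *error at most $\sigma$* if
$$\mathbb E\,\tfrac1d\|\mathcal M(x)_t-x_t\|_1\le\sigma\qquad\text{for every count stream }x\text{ and every }t.$$

DEFINITION 2. *A random event stream $X$ is a **$w$-routine** if there are hidden states $S_0,S_1,\ldots$, in an arbitrary measurable space, such that:*

*(i) given the past, $(X[b],S_b)$ is drawn from a distribution that depends only on $S_{b-1}$, by the same rule for all $b$;*

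*(ii) $S_0$ and $S_1$ have the same law $\pi$;*

*(iii) for all $s,s'$, the laws of $S_1$ given $S_0=s$ and given $S_0=s'$ are within total variation distance $1/2$.*

Behavior within a period is unrestricted. With a single hidden state, the periods are independent draws from any distribution over trajectories. A random function of the state of a stationary Markov chain is also a $w$-routine, as long as the chain's $w$-step transition laws are within distance $1/2$ of each other.

DEFINITION 3. *$\mathcal M$ is **lifetime $(\epsilon,\delta)$-private** (for $w$-routines) if*
$$\mathcal M(a+X)\approx_{\epsilon,\delta}\mathcal M(a)$$
*for every count stream $a$ and every $w$-routine $X$. Both sides are entire infinite outputs. Probabilities are over $X$ and the independent randomness of $\mathcal M$.*

The guarantee extends to mixtures of routines, so the user may have permanent hidden traits, such as a home address or a diagnosis. For a deterministic routine, the condition is the usual user-level inequality. For a random routine, it is weaker than that inequality, because the adversary is not given the realization of $X$.

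**Benchmark methods.** The sliding window methodology of [16] computes each output from the current data, the earlier outputs and fresh randomness. Call a mechanism of this form *stateless*. No choice of budgets lets such a mechanism combine our goal with bounded error.

THEOREM 2. *A stateless mechanism with error at most $\sigma<\infty$ is not lifetime $(\epsilon,\delta)$-private for any finite $\epsilon$ and any $\delta<1$.*

PROOF. Let $a_t=A_te_1$, with the $A_t$ independent and uniform on $\{0,\ldots,n-1\}$, and let $X_t=e_1$ for all $t$. Let $\psi_t$ be the first published count at time $t$, divided by $n$ and clipped to $[0,1]$. Let $m_t(j)$ be the mean of $\psi_t$ given the earlier outputs, when the current input is $je_1$. Set
$$\mu_t=\frac1n\sum_{j=0}^{n-1}m_t(j),\qquad \Delta_t=m_t(n)-m_t(0)\le1 .$$
These are functions of the earlier outputs. The conditional mean of $\psi_t$ is $\mu_t$ without the user, and $\mu_t+\Delta_t/n$ with the user.

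The error bound gives $\mathbb E[1-\Delta_t]\le2d\sigma/n$. Hence, the average of $\Delta_1,\ldots,\Delta_T$ is at least $1/2$ with probability at least $1-4d\sigma/n$. Averages of bounded martingale differences tend to zero in probability. Therefore, as $T\to\infty$, the event $\frac1T\sum_{t\le T}(\psi_t-\mu_t)>\frac1{4n}$ has probability $o(1)$ without the user, and at least $1-4d\sigma/n-o(1)$ with the user. This forces $\delta\ge1-4d\sigma/n$ for every $n$. □

## 4. PROPOSED METHODS

Section 4.1 explains the approach. Section 4.2 constructs the noise, and Section 4.3 bounds the effect of one routine. Section 4.4 presents CP and analyzes its utility, and Section 4.5 contains extensions. We assume $0<\epsilon\le1$ and $0<\delta\le1/4$.

### 4.1 Main Idea

Assign a variable $\zeta_i$ to every cell $i$. The *cumulant series* of an event stream is the formal power series
$$K_X(\zeta)=\log\mathbb E\exp\langle\zeta,X\rangle .$$
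Cumulant series add when independent streams are added. This suggests a base noise whose cumulant series is modified by a secret random series $p$. Adding a user replaces $p$ by $p+K_X$, and Theorem 1 can hide this translation.

The obstacle is that arbitrary cumulants rarely belong to a probability distribution. Formally, the modified density is $\exp(p(-\partial))$ applied to the base density, as in an Edgeworth expansion. For a Gaussian base, the result typically diverges or takes negative values. An approximate identity is not enough, since the adversary has infinitely many samples.

We use a base density whose Fourier transform has bounded support. Convolution with it erases all but the low frequencies of the user's law, as in Khinchin's classical example that convolution admits no cancellation [13]. We then prove that the modified density is exactly positive whenever *each single variable* has a small effect on $p$. The series $p$ itself may be large. This condition does not deteriorate with the number of variables, which yields both the infinite horizon and the nearly optimal error.

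### 4.2 Noise with Prescribed Cumulants

LEMMA 1. *There is a bounded, positive probability density $h$ on $\mathbb R$ with $\int|z|h(z)\,dz<\infty$ and $|h^{(j)}|\le h$ for all $j\ge1$.*

PROOF. Let $s(z)=\sin(z)/z$, and let $h_0$ be the density proportional to $s(z)^4+s(z+\pi/2)^4$. It is positive, and its Fourier transform vanishes outside $[-4,4]$. Since $\sin^4+\cos^4\ge1/2$, it lies between two constant multiples of $(1+|z|)^{-4}$. In particular, $h_0(z-u)\le C(1+|u|)^4h_0(z)$.

Choose a Schwartz function $\psi$ whose Fourier transform is $1$ on $[-4,4]$. Then $h_0^{(j+1)}=\psi'*h_0^{(j)}$, and $|\psi'|*h_0\le r_0h_0$ for a constant $r_0$. By induction, $|h_0^{(j)}|\le r_0^jh_0$. Take $h(z)=h_0(z/r_0)/r_0$. □

Positivity will follow from the next lemma. Barvinok [1] proves related statements for sums of Lipschitz functions that each involve few variables. We assume analyticity instead, and place no restriction on which variables interact. The proof follows the logarithm of a heat flow, in the spirit of Brydges and Kennedy [3].

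LEMMA 2. *Let $V$ be holomorphic in a neighborhood of $\Omega_0=\{\varphi\in\mathbb C^N:\max_i|\mathrm{Im}\,\varphi_i|\le1\}$ and $2\pi$-periodic in each variable. If $|\partial_iV|\le1/60$ on $\Omega_0$ for all $i$, then $\int_{[0,2\pi]^N}e^{V}\ne0$.*

PROOF. Let $W(\varphi)=\sum_{n\in\mathbb Z}e^{-10n^2+\iota n\varphi}$, so that $W/2\pi$ is the density of $N(0,20)$ modulo $2\pi$. For $|\mathrm{Im}\,\varphi|\le1$, both $|W-1|$ and $|W'|$ are below $3\cdot10^{-4}$. Hence, $U=V-\sum_i\log W(\varphi_i)$ satisfies $|\partial_iU|<1/50$ on $\Omega_0$. For a real standard Gaussian vector $g$, define
$$H(\tau,\varphi)=\mathbb E\exp U(\varphi+\sqrt\tau\,g),\qquad \Omega_\tau=\{\varphi:\max_i|\mathrm{Im}\,\varphi_i|\le1-\tau/25\}.$$
The integral equals $(2\pi)^NH(20,0)$. We show that $H(\tau,\cdot)$ has no zero in $\Omega_\tau$ for any $\tau\le20$.

Suppose otherwise. These sets are compact modulo the periods, so there is a first time $\tau^*>0$ with a zero. We have $\partial_\tau H=\frac12\Delta H$, where $\Delta=\sum_j\partial_j^2$. Thus, for $\tau<\tau^*$, the functions $u_i=\partial_iH/H$ satisfy
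$$\partial_\tau u_i=\tfrac12\Delta u_i+\sum_ju_j\,\partial_ju_i. \tag{1}$$

We claim that $|u_i|<\bar u(\tau):=\frac1{50}+\frac\tau{1000}$ on $\Omega_\tau$, for all $i$ and $\tau<\tau^*$. This holds at $\tau=0$. If it first fails at $\tau_1>0$, then all $|u_j|\le\bar u(\tau_1)\le1/25$ on $\Omega_{\tau_1}$, and $\omega u_i(\tau_1,\varphi^*)=\bar u(\tau_1)$ for some $i$, some $\varphi^*\in\Omega_{\tau_1}$ and some $|\omega|=1$.

Real translations preserve $\Omega_{\tau_1}$. So $\mathrm{Re}(\omega u_i)$ has a maximum at $\varphi^*$ along each real direction, and $\mathrm{Re}(\omega\Delta u_i)\le0$ there. For small $s\ge0$, put
$$Y(s)=\mathrm{Re}\Big(\omega\,u_i\big(\tau_1-s,\ \varphi^*+s\,u(\tau_1,\varphi^*)\big)\Big).$$
Equation (1) gives $Y'(0)=-\frac12\mathrm{Re}(\omega\Delta u_i)\ge0$. On the other hand, the spatial argument lies in $\Omega_{\tau_1-s}$, because all $|u_j|\le1/25$. Hence, $Y(s)\le\bar u(\tau_1-s)=Y(0)-s/1000$. This contradiction proves the claim.

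By continuity, $|\partial_iH|\le|H|/25$ on $\Omega_{\tau^*}$ at time $\tau^*$. This set is convex and contains a zero, so Grönwall's inequality along segments shows that $H(\tau^*,\cdot)$ vanishes on all of it. However, the Fourier coefficients of $H(\tau^*,\cdot)$ are nonzero multiples of those of $e^U$, which is not the zero function. □

Now fix a radius $R_b>0$ for every period $b$, and write $R(i)=R_b$ for the cells $i$ of that period.

DEFINITION 4. *Let $p$ be a formal power series in the variables of all cells, with real coefficients and no constant term. Let $p_n$ be its restriction to the first $n$ periods, obtained by setting the other variables to zero. Let $\tilde p_n$ be $p_n$ without its linear terms. We call $p$ **admissible** if, for every $n$, the series $\tilde p_n$ is holomorphic on the polydisc $\{|\zeta_i|<R(i)\text{ for all }i\}$ and satisfies $|\zeta_i\,\partial_i\tilde p_n|\le1/100$ there for every $i$.*

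THEOREM 3. *To every admissible $p$ one can associate a law $\nu_p$ on infinite real-valued streams, such that $Z\sim\nu_p$ has the following properties.*

*(i) For each cell $i$, $\mathbb E|Z_i|\le|l_i|+C/R(i)$, where $l_i$ is the coefficient of $\zeta_i$ in $p$.*

*(ii) If $X$ is an event stream independent of $Z$ and $p+K_X$ is admissible, then $Z+X\sim\nu_{p+K_X}$.*

PROOF. Consider the $N=nwd$ cells of the first $n$ periods. Put $r_i=R(i)/3000$, $h_i(z)=r_ih(r_iz)$ and $\mathbf h(z)=\prod_ih_i(z_i)$. For $F=\sum_\alpha F_\alpha\zeta^\alpha$ holomorphic on the polydisc, define
$$f_F=\sum_\alpha F_\alpha(-\partial)^\alpha\mathbf h .$$
Lemma 1 gives $|\partial^\alpha\mathbf h|\le r^\alpha\mathbf h$, and Cauchy's estimates give $\sum_\alpha|F_\alpha|r^\alpha<\infty$. The series is therefore dominated by a multiple of $\mathbf h$. We obtain two rules.

(a) Integrating $f_F$ over $z_i$ amounts to setting $\zeta_i=0$ in $F$, because every derivative of $h_i$ of positive order integrates to zero. In particular, $\int f_F=F(0)$.

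(b) If $X$ is a bounded random vector and $G(\zeta)=\mathbb Ee^{\langle\zeta,X\rangle}$, then $\mathbb Ef_F(z-X)=f_{FG}(z)$. To see this, expand each $\partial^\alpha\mathbf h(z-X)$ in its Taylor series at $z$. The derivative bounds make the expansion valid and the double series absolutely convergent.

We next show that $f_F>0$ for $F=\exp\tilde p_n$. Fix $z\in\mathbb R^N$, let $\rho_i=R(i)/3$, and set
$$B_i(\varphi)=\sum_{j\ge0}\frac{(-1)^jh_i^{(j)}(z_i)}{h_i(z_i)}\,\rho_i^{-j}e^{-\iota j\varphi}.$$
For $|\mathrm{Im}\,\varphi|\le1$, the $j$-th term has modulus at most $(e/1000)^j$. Thus, $|B_i-1|<0.003$ and $|B_i'/B_i|<0.003$. For $s\in[0,1]$, termwise integration gives
$$\frac{f_{\exp(s\tilde p_n)}(z)}{\mathbf h(z)}=\frac1{(2\pi)^N}\int_{[0,2\pi]^N}\exp\Big(s\,\tilde p_n(\rho_1e^{\iota\varphi_1},\ldots,\rho_Ne^{\iota\varphi_N})+\sum_i\log B_i(\varphi_i)\Big)\,d\varphi .$$
Since $e\rho_i<R(i)$, the exponent is holomorphic near $\Omega_0$. Its partial derivatives have modulus at most $0.01+0.003<1/60$. By Lemma 2, the expression never vanishes. It is real, continuous in $s$, and equal to $1$ at $s=0$. Hence, it is positive at $s=1$.

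So $f_{\exp\tilde p_n}$ is a probability density. By (b) with a constant vector, $f_{\exp p_n}$ is its translate by $(l_i)$. By (a), these densities are consistent as $n$ grows. Kolmogorov's extension theorem defines $\nu_p$.

For (i), let $q$ be $\tilde p_n$ with all variables except $\zeta_i$ set to zero. Schwarz's lemma, applied to $\zeta_iq'(\zeta_i)$, gives $|q'|\le1/(100R(i))$, and so $|q|\le1/100$. By (a) and Cauchy's estimates, the density of $Z_i-l_i$ is at most $e^{1/100}\sum_{j\ge0}3000^{-j}h_i\le2h_i$. Hence, $\mathbb E|Z_i-l_i|\le C/R(i)$.

Part (ii) follows from (b), because $\exp(p_n)\,G$ and $\exp((p+K_X)_n)$ have the same Taylor series. □

Let $\mathcal N(p)$ denote a sample from $\nu_p$ if $p$ is admissible, and the zero stream otherwise. The next lemma reduces privacy of the infinite stream to privacy of $p$.

LEMMA 3. *Let $p$ be a random series that is admissible with probability at least $1-\beta$, and let $Z=\mathcal N(p)$. If $X$ is an event stream independent of $(p,Z)$ and $p+K_X\approx_{\epsilon,\beta}p$, then $Z+X\approx_{\epsilon,15\beta}Z$.*

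PROOF. By post-processing, $Z'=\mathcal N(p+K_X)$ satisfies $Z'\approx_{\epsilon,\beta}Z$. The series $p+K_X$ is inadmissible with probability at most $e\beta+\beta$. Thus, both series are admissible except with probability at most $5\beta$. By Theorem 3(ii), $Z+X$ and $Z'$ are within total variation distance $5\beta$. Finally, $\beta+5e\beta\le15\beta$. □

### 4.3 The Cumulants of a Routine

Let $\mathcal A_\ell$ be the set of multi-indices on $\ell$ consecutive periods that involve both the first and the last of them, and let $\mathcal A=\bigcup_{\ell\ge1}\mathcal A_\ell$. Write $\zeta_{(b)}^\alpha$ for the monomial $\alpha$ placed so that it starts in period $b$. The periods of a routine form a stationary sequence. Hence, there are real numbers $\kappa_\alpha$ such that
$$K_X=\sum_{b\ge1}\sum_{\alpha\in\mathcal A}\kappa_\alpha\,\zeta_{(b)}^\alpha. \tag{2}$$
Put $J_\ell=\sum_{\alpha\in\mathcal A_\ell}\kappa_\alpha\zeta^\alpha$. For the variables of one period, let $|\zeta[b]|_*=\sum_{t=1}^w\max_j|\zeta[b]_{tj}|$. The next proof is a standard perturbation argument for transfer operators, in the style of Nagaev [19].

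LEMMA 4. *For every $w$-routine, $J_\ell$ is holomorphic in a neighborhood of $\{|\zeta[b]|_*\le1/32\text{ for all }b\le\ell\}$, and $|J_\ell|\le\frac12(2/3)^\ell$ there.*

PROOF. Work on the open set where all $|\zeta[b]|_*<\ln(31/30)$. For a bounded complex function $f$ of the hidden state, define
$$(T_bf)(s)=\mathbb E\big[e^{\langle\zeta[b],X[b]\rangle}f(S_b)\mid S_{b-1}=s\big].$$
Then $T_b=Q+E_b$, where $Q$ is the transition operator and $E_b$ has norm at most $1/30$ for the supremum norm. Let $\mathrm{osc}f=\sup_{s,s'}|f(s)-f(s')|$. Definition 2 gives $\pi Q=\pi$ and $\mathrm{osc}(Qf)\le\frac12\mathrm{osc}f$.

Let $\mathcal C=\{f:\pi f=1,\ \mathrm{osc}f\le1/2\}$ and $\Psi_bf=T_bf/\pi T_bf$. For $f\in\mathcal C$ we have $\|f\|_\infty\le3/2$. Therefore,
$$|\pi T_bf-1|\le\tfrac1{20},\qquad \mathrm{osc}(\Psi_bf)\le\tfrac{20}{19}\big(\tfrac14+\tfrac1{10}\big)<\tfrac12,$$
and $\Psi_b$ maps $\mathcal C$ into itself.

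For $f,f'\in\mathcal C$, the difference $g=f-f'$ has $\pi g=0$. So $\|g\|_\infty\le\mathrm{osc}\,g$ and $|\pi T_bg|\le\frac1{30}\mathrm{osc}\,g$. The identity
$$\Psi_bf-\Psi_bf'=\frac{T_bg-(\pi T_bg)\,\Psi_bf'}{\pi T_bf}$$
now gives $\mathrm{osc}(\Psi_bf-\Psi_bf')\le\frac{20}{19}\big(\frac12+\frac2{30}+\frac1{60}\big)\mathrm{osc}\,g\le\frac23\,\mathrm{osc}\,g$.

Set $f_1=1$ and $f_\ell=\Psi_2\cdots\Psi_\ell1$. The number $\pi T_1f_\ell$ is the moment generating function of periods $1,\ldots,\ell$ divided by that of periods $2,\ldots,\ell$. Its logarithm thus consists of the monomials that involve period $1$, that is,
$$\log\pi T_1f_\ell=J_1+\cdots+J_\ell .$$
The left side is holomorphic, and $|J_1|\le1/19$. For $\ell\ge2$, the contraction gives $\mathrm{osc}(f_\ell-f_{\ell-1})\le\frac12(2/3)^{\ell-2}$. Hence, $|J_\ell|\le\frac{20}{19}\cdot\frac1{30}\cdot\frac12(2/3)^{\ell-2}\le\frac12(2/3)^\ell$. □

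We now choose the variances that will hide the coefficients $\kappa_\alpha$. For $\alpha\in\mathcal A_\ell$, let $m_{bt}$ be its total degree in the $d$ variables of the $t$-th timestamp of period $b$. We call $(m_{bt})$ the *pattern* of $\alpha$. Define
$$m_b=\sum_tm_{bt},\qquad M_b=\frac{m_b!}{\prod_tm_{bt}!},\qquad v_\alpha=\Big(\frac34\Big)^\ell\,\prod_{b=1}^\ell M_b\,(300^2w)^{m_b}.$$
By the multinomial theorem, $M_b$ sums to $w^{m_b}$ over the patterns of one period with a given $m_b$.

LEMMA 5. *Every $w$-routine satisfies $\sum_{\alpha\in\mathcal A}\kappa_\alpha^2/v_\alpha\le1$.*

PROOF. Fix $\ell$ and a pattern. Apply Parseval's identity to $J_\ell$ on the torus where the variables of timestamp $t$ in period $b$ have modulus $m_{bt}/(32m_b)$, taken to be zero if $m_{bt}=0$. Lemma 4 gives
$$\sum_{\alpha\text{ with this pattern}}\kappa_\alpha^2\ \le\ \frac14\Big(\frac49\Big)^\ell\prod_b\Big(\frac{(32m_b)^{m_b}}{\prod_tm_{bt}^{m_{bt}}}\Big)^2\ \le\ \frac14\Big(\frac49\Big)^\ell\prod_b(32e)^{2m_b}M_b^2,$$
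where we used $m!\le m^m\le e^mm!$. Divide by $v_\alpha$ and sum over the patterns. Since $32e/300<1/3$, each period contributes a factor of at most $\sum_{m\ge0}9^{-m}=9/8$. The sum over $\mathcal A_\ell$ is therefore at most $\frac14\big(\frac49\cdot\frac43\cdot\frac98\big)^\ell=\frac14(2/3)^\ell$. Summing over $\ell$ proves the lemma. □

These variances are also small enough for admissibility. The proof uses the Salem–Zygmund method for random polynomials [14]. Taking a supremum costs a factor $\sqrt{wd}$, and we recover this factor because Definition 4 concerns one variable at a time.

LEMMA 6. *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\chi\le1/6$, $0<\beta\le1/4$ and $R=\chi/(300w\sqrt d)$. Let*
$$\Theta_\ell=\sum_{\alpha\in\mathcal A_\ell,\ |\alpha|\ge2}\theta_\alpha\zeta^\alpha,$$
*with independent $\theta_\alpha\sim N(0,v_\alpha)$. With probability at least $1-\beta$, every $\Theta_\ell$ is holomorphic on the polydisc of radius $R$, and there*
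$$|\zeta_i\,\partial_i\Theta_\ell|\le C_0\,\chi^2\sqrt{\ln(1/\beta)}\ \ell^{-3}\qquad\text{for all }\ell\text{ and }i.$$

PROOF. Fix $\ell$, a degree $m\ge2$, and one of the $N=\ell wd$ variables $i$. The part of $\zeta_i\partial_i\Theta_\ell$ of degree $m$ is $P=\sum\alpha_i\theta_\alpha\zeta^\alpha$. Here and in the next two paragraphs, sums run over $\alpha\in\mathcal A_\ell$ with $|\alpha|=m$.

Each pattern has at most $d^m$ multi-indices. The number of tuples $(m_1,\ldots,m_\ell)$ with sum $m$ is the coefficient of $y^m$ in $(1-y)^{-\ell}$. Evaluating at $y=1/9$ bounds it by $9^m(9/8)^\ell$. Hence,
$$\sum v_\alpha\le(27/32)^\ell\,(9\cdot300^2w^2d)^m .$$

The weights are invariant under permuting the timestamps of a period and the columns of a timestamp. So $\sum\alpha_i^2v_\alpha$ is the same for all $wd$ variables of a period, and is at most $\frac{m^2}{wd}\sum v_\alpha$. At every point of the torus of radius $R$, we get
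$$\mathbb E|P|^2\le s^2:=\frac{m^2}{wd}\Big(\frac{27}{32}\Big)^\ell(3\chi)^{2m}.$$
Treating the real and imaginary parts separately gives $\Pr[|P|>us]\le4e^{-u^2/4}$.

The maximum of $|P|$ on the closed polydisc is attained on this torus. Take a grid with $7m$ equally spaced angles per variable. Along the segment in angle space from a maximizer to a nearest grid point, parametrized by $[0,1]$, $P$ is an exponential sum with frequencies of modulus at most $\pi/7<1/2$. By Bernstein's inequality, $\max|P|$ is at most twice the maximum on the grid.

Choose $u^2=4\ln\big(4N(7m)^N2^{\ell+m}/\beta\big)\le CNm\ln(1/\beta)$. A union bound over $\ell$, $m$, $i$ and the grid shows that, with probability at least $1-\beta$, all these polynomials satisfy
$$\max|P|\le2us\le C\sqrt{\ln(1/\beta)}\ \sqrt\ell\,(27/32)^{\ell/2}\ m^{3/2}(3\chi)^m .$$
Since $3\chi\le1/2$, summing over $m\ge2$ gives the stated bound. By Euler's identity, the degree-$m$ part of $\Theta_\ell$ is $1/m$ times the sum of these polynomials over $i$. So the homogeneous expansion of $\Theta_\ell$ converges uniformly, and $\Theta_\ell$ is holomorphic. □

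### 4.4 Cumulant Perturbation (CP) and Its Utility

Figure 1 gives the mechanism. Lines 1–4 select a secret noise law and draw one infinite stream from it. They do not access the data, so CP operates in real time. Line 5 adds this stream to the output of Uniform.

> **Input:** count stream $x$; parameters $w,d,\epsilon,\delta$
>
> *// Once, independently of the data*
>
> 1. Set $\beta=\delta/15$, $\ \lambda=4\sqrt{\ln(1/\beta)}/\epsilon$, $\ \chi=\big(200C_0\lambda\sqrt{\ln(1/\beta)}\big)^{-1/2}$, and $R_b=\chi/(300w\sqrt d)$ for all $b$.
> 2. Independently for each $\alpha\in\mathcal A$, draw $\theta_\alpha\sim Lap(2w/\epsilon)$ if $|\alpha|=1$, and $\theta_\alpha\sim N(0,\lambda^2v_\alpha)$ otherwise.
> 3. Set $p=\sum_{b\ge1}\sum_{\alpha\in\mathcal A}\theta_\alpha\zeta_{(b)}^\alpha$.
> 4. Draw $Z=\mathcal N(p)$.
>
> *// At timestamp $t$*
>
> 5. **Publish** $x_t+Z_t+\langle Lap(w/\epsilon)\rangle^d$.

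**Figure 1: Pseudocode of CP**

THEOREM 4. *For $0<\epsilon\le1$ and $0<\delta\le1/4$, CP is $w$-event $\epsilon$-private, and lifetime $(\epsilon,\delta)$-private for $w$-routines.*

PROOF. CP is a post-processing of Uniform, which proves the first claim.

For the second, we verify the hypotheses of Lemma 3. Apply Lemma 6 to the coefficients $\theta_\alpha/\lambda$ with $|\alpha|\ge2$. With probability at least $1-\beta$, the nonlinear terms of $p$ with any given starting period and length $\ell$ contribute at most $\ell^{-3}/200$ to $|\zeta_i\partial_i\tilde p_n|$. A cell lies in at most $\ell$ intervals of $\ell$ periods, so the total is at most $\sum_\ell\ell^{-2}/200<1/100$. On this event, $p$ is admissible.

Let $X$ be a routine. By (2), $p+K_X$ is obtained by replacing $\theta$ with $\theta+\kappa$ in Line 3. The coefficients $\kappa_\alpha$ of degree one are the entries of $\mathbb EX[1]$, so their $\ell_1$ norm is at most $w$. Theorem 1(i) gives parameters $(\epsilon/2,0)$ for these coordinates. Lemma 5 and Theorem 1(ii) give $(\epsilon/2,\beta)$ for the others. Hence, $p+K_X\approx_{\epsilon,\beta}p$.

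Lemma 3 now gives $Z+X\approx_{\epsilon,\delta}Z$. Adding $a$ and the fresh Laplace noise is post-processing. □

THEOREM 5. *For $0<\epsilon\le1$ and $0<\delta\le1/4$, on every input, the expected absolute error of CP in every cell is at most*
$$\frac{3w}\epsilon+C\,w\sqrt{\frac{d\ln(1/\delta)}\epsilon}.$$

PROOF. The Laplace noise in Line 5 contributes $w/\epsilon$. By Theorem 3(i), $Z$ contributes at most $2w/\epsilon+C/R_b$. Line 1 gives $1/R_b\le Cw\sqrt{d\ln(1/\delta)/\epsilon}$. □

### 4.5 Extensions

**Protecting a realized trajectory.** Together, the two guarantees stop the inference from habits to individual trips described in Section 1. The following statement is preserved by mixtures, so it also applies when the adversary is unsure of the routine.

COROLLARY 1. *Let $X$ be a $w$-routine with independent periods. For every $a$ and $b$,*
$$\big(X[b],\ \mathrm{CP}(a+X)\big)\approx_{3\epsilon,\,8\delta}\big(X[b],\ \mathrm{CP}(a)\big).$$

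PROOF. Condition on $X[b]$, and obtain $X'$ by replacing this period with an independent copy. Removing one period and inserting another are two steps of Definition 1, so $\mathrm{CP}(a+X)\approx_{2\epsilon,0}\mathrm{CP}(a+X')$. The stream $X'$ is a routine independent of $X[b]$, so $\mathrm{CP}(a+X')\approx_{\epsilon,\delta}\mathrm{CP}(a)$. Combine the two relations, using $e^{2\epsilon}<8$. □

**Changing routines.** A user with *$k$ episodes* follows $k$ independent $w$-routines on $k$ disjoint intervals of periods, and causes no events elsewhere. The last interval may be infinite. The mechanism knows $k$, but neither the intervals nor the routines. We apply the dyadic technique of [10, 6] to the cumulants.

THEOREM 6. *For $0<\epsilon\le1$, $0<\delta\le1/4$ and $k\ge1$, there is a real-time, $w$-event $\epsilon$-private mechanism that satisfies the condition of Definition 3 for every user with at most $k$ episodes. Its expected absolute error in each cell of timestamp $t$ is at most*
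$$C\,k\,w\sqrt{d\ln(1/\delta)}\ \epsilon^{-1}\log_2^{3/2}(2t).$$

PROOF. Keep $\beta$ and $\lambda$ from Figure 1. A *dyadic interval of level $j\ge0$* is a set of periods $I=[n2^j,(n+1)2^j)$ with $n\ge1$. For each such $I$ and each $\alpha\in\mathcal A$, independently draw
$$\xi_{I,\alpha}\sim N\big(0,\ (3k\lambda)^2(j+1)^2v_\alpha\big).$$
Set $\theta_{b,\alpha}=\sum_{I\ni b}\xi_{I,\alpha}$ and $p=\sum_{b,\alpha}\theta_{b,\alpha}\zeta_{(b)}^\alpha$. Then execute Lines 4–5 with the radii specified below. As before, the mechanism is a post-processing of Uniform.

*Admissibility.* Only levels $j\le\log_2b$ contain period $b$. So, for fixed $b$, the $\theta_{b,\alpha}$ are independent Gaussians with variances $s^2v_\alpha$ for some $s\le s_b:=3k\lambda\log_2^{3/2}(2b)$. Put
$$\beta_b=\frac\beta{2b^2},\qquad\chi_b=\big(200C_0s_b\sqrt{\ln(1/\beta_b)}\big)^{-1/2},\qquad R_b=\frac{\chi_b}{300w\sqrt d}.$$
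The radii decrease, so the terms that start in period $b$ involve only variables of radius at most $R_b$. Apply Lemma 6 for each $b$, and sum the contributions as in Theorem 4. This shows that $p$ is admissible with probability at least $1-\sum_b\beta_b\ge1-\beta$.

*Privacy.* Consider one episode, with coefficients $\kappa_\alpha$. For $\alpha\in\mathcal A_\ell$, it adds $\kappa_\alpha$ to the coefficient of $\zeta_{(b)}^\alpha$ exactly when $[b,b+\ell-1]$ lies within the episode. These values of $b$ form an interval, which is empty, a suffix $[b_0,\infty)$, or a difference of two suffixes. Repeatedly removing the longest dyadic interval at the left end partitions a suffix into intervals of distinct levels.

Thus, the episode acts as a translation of $\xi$. Divide each coordinate of this translation by $(j+1)\sqrt{v_\alpha}$. By Lemma 5, the resulting vector has Euclidean norm at most $2\big(\sum_{j\ge0}(j+1)^{-2}\big)^{1/2}<3$. Cumulant series of independent episodes add, so the whole user has norm at most $3k$. Theorem 1(ii) and Lemma 3 give the guarantee.

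*Error.* By Theorem 3(i), the error in period $b$ is at most $w/\epsilon+300s_b\sqrt w+C/R_b$. Here $1/R_b\le Cw\sqrt{dk\ln(1/\delta)/\epsilon}\,\log_2(2b)$. Since $b\le t$, each term is within the stated bound. □

## 5. LOWER BOUNDS

We now compare CP with all mechanisms on count streams, including those that see the whole input in advance. We do not require them to be $w$-event private. The proofs use the requirement that the error bound hold for all count streams, however large their entries. The first step adapts the reduction to data-independent noise of Bhaskara et al. [2].

LEMMA 7. *Let $\mathcal M$ be lifetime $(\epsilon,\delta)$-private, with $\epsilon\le1$ and error at most $\sigma$. For every $\delta'>\delta$, there is a random stream $Z$ with $\mathbb E\|Z_t\|_1\le d\sigma$ for all $t$, such that $Z+X\approx_{\epsilon,\delta'}Z$ for every $w$-routine $X$ independent of $Z$.*

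PROOF. Let $A$ have independent entries, those of timestamp $t$ being uniform on $\{0,\ldots,n_t-1\}$. Choose the $n_t$ so that $\eta:=\sum_t1/n_t\le(\delta'-\delta)/3$. Put $Z=\mathcal M(A)-A$. Averaging Definition 3 over $A$ gives $\mathcal M(A+X)-A\approx_{\epsilon,\delta}Z$.

For each fixed value of $X$, the streams $A+X$ and $A$ are within total variation distance $\eta$. Therefore,
$$\mathcal M(A+X)-A=\big[\mathcal M(A+X)-(A+X)\big]+X$$
is within distance $\eta$ of the sum of $X$ and an independent copy of $Z$. Since $\delta+e\eta\le\delta'$, the lemma follows. □

**Dependence on $w$ and $d$.** We use pairs of routines that differ only in a correlation of order $m$. The empirical correlations of the output lie in a polytope with few vertices relative to its dimension. If the error is small, this polytope has too little room to hide every such pair.

THEOREM 7. *Let $\epsilon\le1$ and $\delta\le1/4$. If a mechanism is lifetime $(\epsilon,\delta)$-private for $w$-routines and has error at most $\sigma$, then, for every integer $1\le m\le w$,*
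$$\sigma+1\ \ge\ \frac{c\,w\sqrt d}{m^2\,(wd)^{1/(2m)}}.$$
*In particular, if $w\ge\log_2(2wd)$, then $\sigma+1\ge c\,w\sqrt d/\log_2^2(2wd)$.*

PROOF. We may assume $\sigma>0$. Take $Z$ from Lemma 7 with $\delta'=0.3$. Let $q$ be the largest power of two not exceeding $w/m$, and fix $m$ disjoint groups of $q$ timestamps within a period. For $z\in\mathbb R^{wd}$, let $z_{(i)}\in\mathbb R^{qd}$ be its part in group $i$. Put
$$B=1+100m\sigma,\qquad D=(qd)^m,\qquad\gamma=2q^{m/2}(2B)^{-m},\qquad T=\lceil200D/\gamma^2\rceil .$$
Let $f$ divide each entry by $B$ and clip it to $[-1,1]$. For a period $z$ and a stream $y$, define
$$\Phi(z)=f(z_{(1)})\otimes\cdots\otimes f(z_{(m)})\in\mathbb R^D,\qquad\bar\Phi(y)=\frac1T\sum_{b\le T}\Phi(y[b]).$$
Both lie in the convex hull $\mathcal K$ of the tensor products of $m$ sign vectors. There are at most $2^{wd}$ such products, each of Euclidean norm $\sqrt D$.

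*Step 1: routines move $\bar\Phi$ along an orthonormal basis.* For each group $i$, choose a row $H_i$ of a fixed $q\times q$ Hadamard matrix and a column $j_i\in\{1,\ldots,d\}$. The $D$ tensors
$$u=q^{-m/2}\bigotimes_{i=1}^m(H_i\otimes e_{j_i})$$
form an orthonormal basis of $\mathbb R^D$.

For each $u$, define independent routines $X^{u,+}$ and $X^{u,-}$ with independent periods. In each period, draw signs $s_1,\ldots,s_m$ uniformly, subject to their product being $+1$ or $-1$, respectively. At the $t$-th timestamp of group $i$, the user causes event $j_i$ if $s_iH_i(t)=1$. It causes no other events.

Fix $z$, and let $\rho_i=B\big(f(z_{(i)}+\mathbf 1)-f(z_{(i)})\big)$. Its entries lie in $[0,1]$, and equal $1$ wherever the entry of $z_{(i)}$ has modulus at most $B-1$. After a period of either routine is added to $z$, the $i$-th factor of $\Phi$ is
$$c_i+\frac{s_i}{2B}\,(H_i\otimes e_{j_i})\circ\rho_i ,$$
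where $\circ$ is the entrywise product and the vector $c_i$ does not depend on the signs. Every nonempty proper subproduct of the signs has mean zero. Hence, with $\rho(z)=\bigotimes_i\rho_i$,
$$\mathbb E\,\Phi(z+X^{u,+}[b])-\mathbb E\,\Phi(z+X^{u,-}[b])=\gamma\,u\circ\rho(z).$$

From now on, let $u$ be uniform in the basis and independent of $Z$. The mean of $\|u-u\circ\rho(z)\|^2$ is $\|\mathbf 1-\rho(z)\|^2/D$. This is at most the sum, over the groups, of the fraction of entries whose modulus exceeds $B-1$. For $z=Z[b]$, Markov's inequality bounds its expectation by $m\sigma/(B-1)=0.01$.

Write $P^\pm=\bar\Phi(Z+X^{u,\pm})$. Given $Z$ and $u$, the $2T$ summands are independent and have norm at most $\sqrt D$. Separating bias and variance, we obtain
$$\mathbb E\|P^+-P^--\gamma u\|^2\le0.01\gamma^2+2D/T\le0.02\gamma^2 .$$
Thus, with probability at least $0.92$,
$$\|P^+-P^--\gamma u\|\le\gamma/2. \tag{3}$$

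*Step 2: privacy makes many coordinates hard to recover.* Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and let $g$ be a standard Gaussian vector in $\mathbb R^D$. Call a point $P\in\mathcal K$ *$u$-recoverable* if
$$\Pr_g\big[\,|\langle\Pi(P+\gamma g)-P,\ u\rangle|<\gamma/4\,\big]\ge0.9 .$$
Under (3), the points $P^+$ and $P^-$ cannot both be $u$-recoverable. Indeed, their $u$-coordinates differ by at least $\gamma/2$. Recovering both would put $P^++\gamma g$ and $P^-+\gamma g$ at total variation distance at least $0.8$. But $\|P^+-P^-\|\le1.5\gamma$, so that distance is at most $1.5/\sqrt{2\pi}<0.6$.

Let $\eta$ be the probability, over $Z$ and $u$, that $\bar\Phi(Z)$ is not $u$-recoverable. Apply Lemma 7 for each $u$ and average. Each of $P^\pm$ fails to be $u$-recoverable with probability at most $e\eta+0.3$. Therefore, $0.92\le2(e\eta+0.3)$, and $\eta\ge1/20$.

*Step 3: the polytope has few hard coordinates.* We use the standard least squares bound, as in [20]. For $P\in\mathcal K$, the projection $\hat P=\Pi(P+\gamma g)$ satisfies $\|\hat P-P\|^2\le\gamma\langle g,\hat P-P\rangle$. Hence,
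$$\mathbb E_g\|\hat P-P\|^2\le\gamma\,\mathbb E_g\max_{P'\in\mathcal K}\langle g,P'\rangle\le\gamma\sqrt{2Dwd}.$$
Each basis vector $u$ for which $P$ is not $u$-recoverable contributes at least $\gamma^2/160$ to the left side. Averaging over $P=\bar\Phi(Z)$ gives $\eta D\gamma^2/160\le\gamma\sqrt{2Dwd}$. Since $\eta\ge1/20$,
$$2\Big(\frac{q\sqrt d}{2B}\Big)^m=\gamma\sqrt D\le3200\sqrt{2wd}.$$
It follows that $B\ge c\,q\sqrt d\,(wd)^{-1/(2m)}$. Substituting $q>w/(2m)$ and $B=1+100m\sigma$ proves the first claim. For the second, take $m=\lceil\log_2(2wd)\rceil$. □

**Dependence on $\epsilon$ and $\delta$.** Both terms of Theorem 5 are already needed when $w=d=1$.

THEOREM 8. *Let $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/100$. For all $w$ and $d$, a lifetime $(\epsilon,\delta)$-private mechanism with error at most $\sigma$ satisfies*
$$\sigma+1\ \ge\ c\Big(\frac1\epsilon+\sqrt{\frac{\ln(1/\delta)}\epsilon}\Big).$$
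*Consequently, for $\epsilon\le1$, no lifetime $(\epsilon,0)$-private mechanism has bounded error.*

PROOF. Again assume $\sigma>0$, and take $Z$ from Lemma 7 with $\delta'=2\delta$. Let $Y$ be a sum of $n$ independent routines. Adding them one at a time gives, for every event $O$,
$$\Pr[Z\in O]\le e^{n\epsilon}\big(\Pr[Z+Y\in O]+2\delta/\epsilon\big). \tag{4}$$

First, choose a cell $i$ with $\mathbb E|Z_i|\le\sigma$. Let $n=\lfloor8\sigma\rfloor+1$ users always cause the event of its column. For $O=\{y:|y_i|\le4\sigma\}$, inequality (4) gives $3/4\le e^{n\epsilon}(1/4+0.02)$. Hence, $n\epsilon\ge1$, which yields the first term.

Second, fix $T$ and choose a column $j$ with $\frac1T\sum_{t\le T}\mathbb E|Z_{tj}|\le\sigma$. Put $\omega=1/(4\sigma+1)$ and
$$O=\Big\{y:\Big|\frac1T\sum_{t\le T}e^{\iota\omega y_{tj}}\Big|\ge\frac12\Big\}.$$
Since $|e^{\iota\omega z}-1|\le\omega|z|$, Markov's inequality gives $\Pr[Z\in O]\ge1/2$.

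Let each of $n=\lceil12/\omega^2\rceil$ users cause event $j$ with probability $1/2$, independently at every timestamp. Given $Z$, the average in the definition of $O$, evaluated at $Z+Y$, has variance at most $1/T$. Its mean has modulus at most $\cos^n(\omega/2)\le e^{-n\omega^2/8}<1/4$. So $\Pr[Z+Y\in O]\le16/T$. Letting $T\to\infty$ in (4) gives
$$n\epsilon\ge\ln\frac\epsilon{4\delta}\ge\frac12\ln\frac1\delta .$$
Since $n\le13(4\sigma+1)^2$, this yields the second term.

A lifetime $(\epsilon,0)$-private mechanism satisfies the hypothesis for arbitrarily small $\delta$, which proves the last claim. □

**Summary.** For fixed $0<\epsilon\le1$ and $0<\delta\le1/4$, and for $w\ge\log_2(2wd)$, the optimal error of lifetime privacy is $w\sqrt d$ up to a factor $O(\log^2(2wd))$. In this range, a factor of about $\sqrt d$ over Uniform is inherent. The lower bound also grows without limit in $w$, so no mechanism with bounded error protects the routines of all periods simultaneously.

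## 6. CONCLUSION

We showed that an infinite stream of counts can be published with bounded error while hiding the entire participation of any independent user who follows a $w$-routine. The mechanism retains worst-case $w$-event privacy. Its noise is drawn from a secret distribution, on whose cumulants a user acts by a single translation. For fixed privacy parameters and $w\ge\log_2(2wd)$, the error is optimal up to logarithmic factors among mechanisms on count streams. Within that class, secret state and a positive $\delta$ are both necessary.

Two limitations remain. CP is defined through infinitely many random coefficients and has large constants, so an efficient implementation is open. In addition, the lifetime guarantee does not cover a protected user who reacts to other users or to the published counts.
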